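# Mining the Most Significant Substring in Optimal Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most significant substring (MSS) of a string is the substring whose letter counts have the largest chi-square value against a given distribution. Sachan and Bhattacharya gave an algorithm that takes $O(n^{3/2})$ time with high probability when the string is drawn from that distribution. For every fixed alphabet, we give a deterministic exact algorithm that takes $O(n)$ time with high probability, and $O(n/\log n)$ time when the string is packed into machine words. Both bounds are optimal. Neither requires the null model. They hold for an arbitrary string exposed to any constant rate of random substitutions, and for Markov and hidden Markov sources with positive probabilities. We also show that some assumption on the string is needed: under the Orthogonal Vectors Hypothesis, for every $\varepsilon>0$ there is a fixed alphabet on which the MSS cannot be found in worst-case time $O(n^{2-\varepsilon})$.

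## 1. MOTIVATION

A sequence of events may follow a known distribution for most of its length and depart from it over one unknown stretch. Pearson's chi-square statistic gives a standard way of locating that stretch. Let $S$ be a string of length $n$ over $\Sigma=\{1,\dots,k\}$, $k\ge2$. The *null model* draws letters independently from $P=(p_1,\dots,p_k)$, where $p_{\min}=\min_a p_a>0$. A *pair* $(i,j)$ with $0\le i<j\le n$ stands for the substring $S[i+1\ldots j]$, of length $j-i$. If its count vector is $Y(i,j)$, its chi-square value is

$$X^2(i,j)=\sum_{a=1}^k\frac{\big(Y_a(i,j)-(j-i)p_a\big)^2}{(j-i)p_a}.$$

**PROBLEM 1 (MSS).** *Compute $X^2_{\max}=\max_{i<j}X^2(i,j)$ and a pair attaining it.*

The main result of Sachan and Bhattacharya [13] is an algorithm for this problem that takes $O(n^{3/2})$ time with high probability under the null model, for constant $k$. The strings worth mining, however, are those that violate the null model in some unknown way. We therefore assume only that the letters carry a little randomness.

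**DEFINITION 1 (NOISY STRING).** *Let $0<\rho\le1$. A random string is $\rho$-noisy if its letters are independent and the numbers $\rho_t=\min_a\Pr\{S[t]=a\}$ satisfy $\sum_{t\in W}\rho_t\ge\rho|W|-1$ for every interval $W$ of positions.*

The letter distributions may change at every position and need not be related to $P$. We use a word RAM with $\Theta(\log n)$-bit words. A string is *packed* if it is stored contiguously with $\lceil\log_2k\rceil$ bits per letter.

**THEOREM 1.** *Fix $k$ and a rational $P$. There is a deterministic algorithm that solves Problem 1 on every string and has the following property. For all constants $\rho$ and $c$, on a packed $\rho$-noisy string it takes $O(n/\log n)$ time, both in expectation and with probability at least $1-n^{-c}$. With one letter per word, the bound is $O(n)$. Both bounds are optimal among always-correct algorithms, even under the null model.*

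The algorithm knows neither $\rho$ nor the letter distributions.

Section 2 reviews earlier work. Section 3 develops an estimate for the best value in a group of substrings, and Section 4 builds the algorithm on it. Section 5 proves Theorem 1 and extends it to dependent sources. Section 6 treats growing alphabets and strings without noise, and Section 7 concludes.

## 2. RELATED WORK

Dutta and Bhattacharya [7] proposed two heuristics, one quadratic and conjectured to be exact, the other linear and inexact. The $O(kn^{3/2})$ bound of [13] comes from skipping right endpoints that cannot improve the current maximum. That paper also argues informally that the bound extends to every string. Theorem 3 below shows that, under the Orthogonal Vectors Hypothesis, no algorithm has this worst-case guarantee.

The strongest earlier bounds that we know come from computational geometry. Bernholt, Eisenbrand and Hofmeister [4] maximize a quasiconvex function of the length and the sum of an interval in linear time. This solves the binary MSS problem in worst-case $O(n)$ time, but the method is planar. Pishchagina et al. [12] maximize likelihood ratios over all left endpoints, for every right endpoint, using the convex hull of the prefix sums. For i.i.d. continuous data in dimension $p$, the hull has $O(\log^pn)$ expected vertices, and they obtain time $O(n\log^{p+1}n)$ for $p<3$. Here $p$ corresponds to $k-1$. We know of no earlier linear bound for $k\ge3$, even under the null model, and of no sublinear bound for packed strings.

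Several of our tools are borrowed. Refining well-separated pairs of blocks [5] is the approach of Har-Peled's diameter algorithm [10]. Agarwal, Phillips and Venkatasubramanian [1] replace convex scores by tangent planes. Tabulating short blocks is the Four Russians method [2]. The scarcity of near-optimal points underlies searches for the maximum of a random walk [11] or a Brownian motion [9]. Our input model follows smoothed analysis [15], where noise is known to isolate optimal solutions [3]. Lemma 5 adapts the binomial noise calculation of Dwork et al. [8]. The hardness proof starts from a dimension reduction of Saha, Xu and Ye [14].

The main new steps are an error estimate that is uniform in the strength of the signal (Lemma 2), a bound on near-optimal substrings that tolerates arbitrary drift (Lemma 6), and an encoding of inner products by chi-square values (Lemma 9).

## 3. DEFINITIONS AND OBSERVATIONS

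Give $\mathbb R^k$ the inner product $\langle x,y\rangle=\sum_ax_ay_a/p_a$, with norm $\|\cdot\|$. Let $e_a$ be the standard basis vectors and put $Z_t=Y(0,t)-tP$. We mostly work with the square root of the statistic,

$$X(i,j)=\|Z_j-Z_i\|/\sqrt{j-i}.$$

Let $B=\lceil p_{\min}^{-1/2}\rceil$. Since $\|e_a-P\|^2=1/p_a-1$, every step of $Z$ has norm at most $B$.

For $u\in\mathbb R^k$, put $H_u(t)=2\langle u,Z_t\rangle-t\|u\|^2$. Expanding the square gives

$$X^2(i,j)=H_u(j)-H_u(i)+\frac{\|Z_j-Z_i-(j-i)u\|^2}{j-i}.\tag{1}$$

Where the last term is small, the two endpoints can be optimized separately.

**LEMMA 1.** *Extending a substring of length $l$ by one letter changes $X$ by at most $3B/(2\sqrt l)$.*

PROOF. The numerator of $X$ is at most $Bl$ and changes by at most $B$. So $X$ changes by at most $B/\sqrt{l+1}+Bl\,(l^{-1/2}-(l+1)^{-1/2})\le 3B/(2\sqrt l)$. □

We next group the pairs by length and position.

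**DEFINITION 2 (CELLS).** *A $w$-block is an interval of integers $[xw,(x+1)w)$ with $x\in\mathbb Z$. A cell of side $s$ is a nonempty set consisting of all pairs whose left and right endpoints lie in two given $s$-blocks. Its corner $(i_0,j_0)$ consists of the first elements of these blocks. For a power of two $L$, called a scale, let*

$$\mathcal R_L=\{(i,j):\lfloor j/L\rfloor-\lfloor i/L\rfloor\in\{2,3\}\},\qquad \mathcal E_L=\{(i,j):\lfloor j/L\rfloor-\lfloor i/L\rfloor\le1\}.$$

*The cells of side $L$ in $\mathcal R_L$ are its roots, and $X_L^*$ is the maximum of $X$ on $\mathcal R_L$.*

There are at most $2n/L$ roots, and pairs in $\mathcal R_L$ have length between $L$ and $4L$. The set $\mathcal E_L$ contains every pair of length at most $L$, and $\mathcal E_{2L}\subseteq\mathcal E_L\cup\mathcal R_L$.

Each scale is processed in *rounds* $r=1,2,4,\dots$ with $r^3\le L$. Round $r$ uses the cell side, grid step and tolerance

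$$s=L/r^2,\qquad\Delta=L/r^3,\qquad\theta=15B\Delta/\sqrt L.\tag{2}$$

**DEFINITION 3 (REPRESENTATIVE).** *For a cell of side $s$ in $\mathcal R_L$, let $u=(Z_{j_0}-Z_{i_0})/(j_0-i_0)$. The representative of the cell is a pair maximizing $H_u(j)-H_u(i)$ among its pairs with both endpoints divisible by $\Delta$.*

Finding a representative takes at most $2r$ evaluations of $H_u$. The next lemma shows that it is accurate in the cell that matters.

**LEMMA 2.** *Let $\Lambda>0$ bound $X$ on $\mathcal E_L\cup\mathcal R_L$. If a cell of side $s$ in $\mathcal R_L$ contains a pair with $X=\Lambda$, then its representative has $X\ge\Lambda-\theta$.*

PROOF. Put $\eta=B\Delta/\sqrt L$. For any pair in the cell,

$$Z_j-Z_i-(j-i)u=(Z_j-Z_{j_0})-(Z_i-Z_{i_0})-\big((j-j_0)-(i-i_0)\big)u.$$

Each of the three terms on the right has norm at most $\min(Bs,\Lambda\sqrt s)$. For the first two, this follows from the step bound and from $X\le\Lambda$ on $\mathcal E_L$. For the third, use $\|u\|\le\min(B,\Lambda/\sqrt L)$. The square of a minimum is at most the product of its arguments. Hence, throughout the cell, the last term of (1) is at most $9B\Lambda s^{3/2}/L=9\Lambda\eta$.

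Take the pair with $X=\Lambda$ and round both endpoints down to multiples of $\Delta$. The result lies in the cell. By Lemma 1 it has $X\ge\Lambda-3\eta$, and so $X^2\ge\Lambda^2-6\Lambda\eta$. By (1), the representative has $X^2\ge\Lambda^2-15\Lambda\eta$. It therefore satisfies $\Lambda-X=(\Lambda^2-X^2)/(\Lambda+X)\le15\eta$. □

## 4. THE MSS ALGORITHM

Assume that $n$ is large and $S$ is packed; packing takes $O(n)$ time otherwise. Let $b$ be the largest power of two not exceeding $\frac14\log_kn$. We tabulate the count vectors of all strings of length at most $b$ and store $Y(0,t)$ for every multiple $t$ of $b$. This takes $O(n/b)$ time, after which any $Z_t$ is available in constant time.

A second table solves cells of side $b$. Since $Y(i,j)=Y(i_0,j_0)-Y(i_0,i)+Y(j_0,j)$, the values in such a cell are determined by $Y(i_0,j_0)$ and by the at most $b-1$ letters following each of $i_0$ and $j_0$. For all such data with $j_0-i_0\le32b^3$, we store the offsets of a best pair. There are $O(k^{2b}b^{3k})$ entries, and computing them takes $n^{1/2+o(1)}$ time.

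**Algorithm 1** Finding the MSS

```
 1: λ ← maximum of X on E_b, found by table lookups
 2: for L = b, 2b, 4b, ... while L ≤ n/2 do
 3:    C ← the roots of R_L;  r ← 1
 4:    loop, with s, Δ, θ as in (2)
 5:       find the representatives of all cells in C; update λ
 6:       delete each cell whose representative has X < λ − θ
 7:       if s ≤ 2b or Δ < 8 then leave the loop
 8:       split each cell of C into cells of side s/4;  r ← 2r
 9:    find a best pair in each cell of C, by table if s ≤ 2b
       and by exhaustive search otherwise; update λ
10: return λ² and a pair attaining it
```

Updating $\lambda$ means raising it to the largest value of $X$ just found. We always have $s\ge b$. If $s\le2b$, then $L\le s^3\le8b^3$, so line 9 needs at most four lookups per cell. The numbers $X^2$, $\lambda^2$, $\theta^2$ and $H_u(t)$ are rationals with $O(\log n)$ bits. The test in line 6 is decided exactly by squaring twice.

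Call a cell a *survivor* of a round if line 6 keeps it.

**LEMMA 3.** *Algorithm 1 is correct on every string. The representative of every survivor has $X\ge X_L^*-2\theta$.*

PROOF. We show by induction that $\lambda$ bounds $X$ on $\mathcal E_L$ when scale $L$ begins. Line 1 gives the base case. If $\lambda\ge X_L^*$ when the scale begins, the inductive step and the claim about survivors are immediate.

Otherwise Lemma 2 applies with $\Lambda=X_L^*$, and $\lambda\le\Lambda$ throughout the scale. The cell containing a best pair of $\mathcal R_L$ is thus never deleted, and line 9 ends with $\lambda=\Lambda$. That cell also ensures $\lambda\ge\Lambda-\theta$ after line 5, which gives the claim about survivors.

Finally, $\mathcal E_L$ contains all pairs once $L>n/2$. □

The *charge* of a round is $r$ per survivor, plus $s^2$ per survivor if exhaustive search follows. A survivor has at most 16 subcells, so its charge pays for the next round or for line 9. Line 1 and all first rounds cost $O(n/b)$ together. The running time is therefore

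$$O(n/b+\text{total charge}).\tag{3}$$

A root contains at most $r^4$ cells. Its charge in one round is thus at most $r^5$, plus $L^2$ if exhaustive search follows. Over all rounds this is $O(L^2)$, so the algorithm always finishes in $O(n^2)$ time. Note also that exhaustive search requires

$$\Delta\le4\quad\text{and}\quad2b<s=r\Delta\le4L^{1/3}.\tag{4}$$

## 5. ANALYSIS OF THE MSS ALGORITHM

By Lemma 3, it suffices to show that near-optimal pairs occupy few cells. The reason is that whenever the string has a chance of coming close to a given value, noise gives it a comparable chance of exceeding that value. A string is therefore unlikely to come close many times without exceeding it.

We first show that some substitution of letters always raises the statistic.

**LEMMA 4.** *If $\sum_az_a=0$, there are letters $a\ne a'$ such that $\|z+h(e_a-e_{a'})\|\ge\|z\|+2h$ for all $h\ge0$.*

PROOF. Under $P$, the function $a\mapsto z_a/p_a$ has mean zero and variance $\|z\|^2$. A variance is at most a quarter of the squared range. So some $a\ne a'$ satisfy $\langle z,e_a-e_{a'}\rangle=z_a/p_a-z_{a'}/p_{a'}\ge2\|z\|$. Also $\|e_a-e_{a'}\|^2=1/p_a+1/p_{a'}\ge4$. Expanding the squared norm gives the claim. □

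From now on $S$ is $\rho$-noisy. The next lemma bounds the effect of such substitutions on probabilities.

**LEMMA 5.** *Let $Y$ be the count vector of $w$ consecutive positions, and put $\sigma=\rho w$. Suppose that $\tau\ge1$, that $\sigma\ge64\tau$, and that $h\le\sqrt{\sigma\tau}$ is a positive integer. Then for all $a\ne a'$ and $A\subseteq\mathbb Z^k$,*

$$\Pr\{Y\in A\}\le e^{12h\sqrt{\tau/\sigma}}\Pr\{Y\in A+h(e_a-e_{a'})\}+3e^{-2\tau}.$$

PROOF. Generate the letter at position $t$ as follows. With probability $2\rho_t$ the position is *free*, and a fair coin chooses between $a$ and $a'$. Otherwise the letter comes from the residual distribution. The number $m$ of free positions has mean at least $2\sigma-2\ge1.9\sigma$. By Chernoff's bound, $\Pr\{m<\sigma\}\le e^{-\sigma/5}\le e^{-2\tau}$.

Condition on a set of $m\ge\sigma$ free positions and on the other letters. Then $Y$ is a fixed vector plus $J(e_a-e_{a'})$, where $J\sim\mathrm{Binomial}(m,1/2)$. Put $x=\sqrt{m\tau}$, so that $h\le x\le m/8$. By Hoeffding's inequality, $\Pr\{|J-m/2|>x\}\le2e^{-2\tau}$. For an integer $t$ with $|t-m/2|\le x$,

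$$\frac{\Pr\{J=t+h\}}{\Pr\{J=t\}}=\prod_{v=1}^h\frac{m-t-v+1}{t+v}\ge\left(\frac{1-4x/m}{1+4x/m}\right)^h\ge e^{-12hx/m}.$$

Here we used $(1-y)/(1+y)\ge e^{-3y}$ for $0\le y\le1/2$. Since $x/m\le\sqrt{\tau/\sigma}$, summing over $t$ and removing the conditioning proves the lemma. □

We can now count the blocks that contain endpoints of near-optimal pairs.

**LEMMA 6.** *Fix a scale and a round, and put $h=45B\Delta$. Let $\tau\ge\max(1,\ln n)$. Let $w\le L/2$ be an integer such that $\sigma=\rho w$ satisfies $\sigma\ge64\tau$ and $h\le\sqrt{\sigma\tau}$. Put $K=k^2e^{12h\sqrt{\tau/\sigma}}$. With probability at least $1-8e^{-\tau}$, the pairs of $\mathcal R_L$ with $X\ge X_L^*-2\theta$ have their right endpoints in at most $6K\tau$ of the $w$-blocks, and likewise their left endpoints.*

PROOF. For each block $[xw,(x+1)w)$ that contains a right endpoint of $\mathcal R_L$, let $G_x$ be the maximum of $X$ over the pairs of $\mathcal R_L$ ending there. These substrings are longer than $2w$, so all of them contain the window of positions $(x-1)w+1,\dots,xw$. Let $\mathcal F_x$ be the $\sigma$-field generated by the letters before this window. Then $G_x$ is $\mathcal F_{x+2}$-measurable.

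*One block.* Fix a real $y$ and all letters outside the window. Then $G_x=G(Y)$, where $Y$ is the count vector of the window. The formula for $G$ makes sense for every integer vector with sum $w$. Apply Lemma 4 to a maximizing pair, whose length is at most $4L$. This gives $a\ne a'$ with

$$G\big(Y+h(e_a-e_{a'})\big)\ge G(Y)+h/\sqrt L=G(Y)+3\theta.$$

Hence $\{G\ge y\}$ is a union of at most $k^2$ sets $A_{aa'}$ such that $A_{aa'}+h(e_a-e_{a'})\subseteq\{G\ge y+3\theta\}$. Apply Lemma 5 to each set and average over the letters after the window. We obtain

$$\Pr\{G_x\ge y\mid\mathcal F_x\}\le K\Pr\{G_x\ge y+3\theta\mid\mathcal F_x\}+3k^2e^{-2\tau}.\tag{5}$$

*Many blocks.* Define

$$V_x=\begin{cases}1&\text{if }G_x<y,\\1+1/K&\text{if }y\le G_x<y+3\theta,\\0&\text{if }G_x\ge y+3\theta.\end{cases}$$

By (5), $E[V_x\mid\mathcal F_x]\le1+3e^{-2\tau}$. Restrict $x$ to one parity. Successive conditioning gives $E\prod_xV_x\le(1+3e^{-2\tau})^n\le2$, where we use $n\ge w\ge64$.

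Call $y$ *bad* for this parity if $X_L^*<y+3\theta$ and at least $3K\tau$ of its blocks have $G_x\ge y$. In that event $\prod_xV_x\ge(1+1/K)^{3K\tau}\ge2^{3\tau}\ge e^{2\tau}$. By Markov's inequality, $y$ is bad with probability at most $2e^{-2\tau}$.

*The choice of $y$.* Let $y^*$ be the largest multiple of $\theta$ not exceeding $X_L^*-2\theta$. Then $X_L^*<y^*+3\theta$. Since $0\le X_L^*\le2B\sqrt L$, the value $y^*$ lies in a fixed set of at most $n$ numbers. Except with probability $4ne^{-2\tau}\le4e^{-\tau}$, none of them is bad for either parity. At most $6K\tau$ blocks then have $G_x\ge y^*$.

For left endpoints in $[xw,(x+1)w)$, use the window $(x+1)w+1,\dots,(x+2)w$ and reveal the letters from right to left. The argument is otherwise identical. □

The lemma has two uses. With a small $w$, it shows that a root costs much less than its length.

**LEMMA 7.** *Fix a scale, a round and $\tau\ge\max(1,\ln n)$. With probability at least $1-8e^{-\tau}$, the charge of the round in every root is $O(k^4B^4\rho^{-2}\tau^4L^{5/6})$, with an absolute constant.*

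PROOF. Put $\kappa=B^2\tau/\rho$ and $w=\lceil h^2\tau/\rho\rceil=O(\kappa\Delta^2)$, where $h=45B\Delta$. If $w\le L/2$, Lemma 6 applies with $K\le e^{12}k^2$. A $w$-block meets at most $w/s+2$ of the $s$-blocks. By Lemma 3, the number of survivors in a root is then

$$\nu=O\big(k^4\tau^2(w/s+1)^2\big).$$

If $w>L/2$, this bound holds trivially.

If $r\le L^{1/6}$, then $r\nu\le r^5\le L^{5/6}$. If $L^{1/6}<r\le L^{1/3}$, then

$$r(w/s+1)^2=O(\kappa^2L^2/r^7+r)=O(\kappa^2L^{5/6}).$$

If exhaustive search follows, (4) gives $\nu s^2=O(k^4\tau^2(w+s)^2)=O(k^4\tau^2\kappa^2L^{2/3})$. In all cases the charge is $O(k^4\tau^2\kappa^2L^{5/6})$. □

With a large $w$, Lemma 6 shows that almost all roots of a small scale are discarded early. This is the source of the factor $1/\log n$.

PROOF OF THEOREM 1. We may assume $c\ge2$. Put $\tau=(c+1)\ln n$. There are $O(\log^2n)$ rounds in all, and we use Lemma 6 or Lemma 7 at most once for each. For large $n$, all these applications succeed with probability at least $1-n^{-c}$. We bound the charge in three ranges of $L$.

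*(i) $L<128\tau/\rho$.* Here $r^2\le L/b=O(1)$, and (4) rules out exhaustive search for large $n$. Each scale is charged $O(n/L)$, for a total of $O(n/b)$.

*(ii) $128\tau/\rho\le L\le n^{1/4}$.* Take $w=L/2$, so that $\sigma=\rho w\ge64\tau$. Call a round *coarse* if $h\sqrt{\tau/\sigma}>(\ln n)/120$, where $h=45B\Delta$.

A coarse round has $\Delta=\Omega(\sqrt{L\ln n})$. It is therefore not followed by exhaustive search, and $r=O((L/\ln n)^{1/6})$. Summing $2(n/L)r^5$ over the coarse rounds of the scale gives

$$O\left(\frac nL\Big(\frac L{\ln n}\Big)^{5/6}\right)=O\left(\frac n{\ln n}\Big(\frac{\ln n}L\Big)^{1/6}\right).$$

As $L$ doubles, these bounds form a geometric series with sum $O(n/\log n)$.

In any other round $h\le\sqrt{\sigma\tau}$, and Lemma 6 applies with $K\le k^2n^{1/10}$. By Lemma 3, the survivors lie in at most $(6K\tau)^2$ roots. Each is charged $O(L^2)=O(\sqrt n)$, so the round is charged $O(n^{7/10}\log^2n)$.

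*(iii) $L>n^{1/4}$.* By Lemma 7, a round is charged $O(nL^{-1/6}\log^4n)=O(n^{23/24}\log^4n)$.

By (3), the time is $O(n/\log n)$. The failure event adds $O(n^2\cdot n^{-c})=O(1)$ to the expectation.

*Optimality.* Under the null model, Hoeffding's inequality gives $|Y_a(i,j)-(j-i)p_a|\le\sqrt{2(j-i)\ln n}$ for all $a,i,j$, with probability $1-O(n^{-2})$. In that event $X^2_{\max}\le M_0:=2k\ln n/p_{\min}$.

Suppose that an algorithm reads less than a quarter of some window of length $D=\lfloor8M_0\rfloor+1$. Overwrite the unread positions of that window with a letter $a$ having $p_a\le1/2$. The output is unchanged, but the window now has $X^2\ge(D/4)^2/(D/2)>M_0$. An always-correct algorithm must therefore read $\Omega(n)$ letters, and hence $\Omega(n/\log n)$ words of a packed string. □

### 5.1 Nature of the String

The constants in Theorem 1 depend only on $k$, $P$, $\rho$ and $c$. The upper bounds thus also hold for every mixture of $\rho$-noisy strings. This covers the following sources.

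(a) *Independent letters* with all probabilities at least $\rho$. Examples are the null model and models with any number of change points.

(b) *An arbitrary string* in which each letter is independently replaced by a uniform letter with probability $\delta$. Here $\rho=\delta/k$.

(c) *Hidden Markov sources* with all emission probabilities at least $\rho$. It suffices to condition on the hidden states.

(d) *Markov sources of order $g$* with all transition probabilities at least $\delta$. Condition on the letters at positions not divisible by $g+1$. Each transition involves just one remaining letter, so the remaining letters are independent. Each takes every value with probability at least $\delta^{g+1}/k$. Hence $\rho=\delta^{g+1}/(k(g+1))$ works.

In particular, the theorem covers the geometric, harmonic and Markov strings that are studied experimentally in [13].

## 6. OTHER VARIANTS OF THE PROBLEM

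### 6.1 Growing Alphabets

Only the table of cells has size exponential in $k$. Without it, the dependence on all parameters is polynomial.

**THEOREM 2.** *For all $k$, $P$ and $\rho$, the MSS of a $\rho$-noisy string can be found with $O(k^5(\rho\,p_{\min})^{-2}n)$ expected arithmetic operations, with an absolute constant.*

PROOF. Store all $Z_t$ and run Algorithm 1 with $b=1$, replacing lookups by direct evaluation. One evaluation of $X^2$ or $H_u$ takes $O(k)$ operations.

Fix a root with corner $(i_0,j_0)$. Let $S'$ consist of the $4L$ letters after position $i_0$, or of all remaining letters if there are fewer. Then $S'$ is $\rho$-noisy, the root is also a root of $S'$, and the scale-$L$ maximum of $S'$ is at most $X_L^*$. The survivors in this root therefore satisfy the conclusion of Lemma 3 relative to $S'$. That is all the proof of Lemma 7 uses about them.

Apply that proof to $S'$ with $\tau=2\ln(4L)$. The failure event has probability $O(L^{-2})$ and charge $O(L^2)$. So the expected charge of the root over all rounds is $O(k^4B^4\rho^{-2}L^{5/6}\log^5(4L))$. Multiply by $2n/L$ and sum over the powers of two. The series converges, and $B^4=O(p_{\min}^{-2})$. □

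### 6.2 Strings Without Noise

The Orthogonal Vectors problem (OV) asks whether two lists of $N$ vectors in $\{0,1\}^{c\log N}$ contain vectors $x$ and $y$, one from each list, with $x\cdot y=0$. The Orthogonal Vectors Hypothesis (OVH) is the conjecture that for every $\delta>0$ there is a $c$ for which OV has no $O(N^{2-\delta})$-time algorithm.

**THEOREM 3.** *Assume OVH. For every $\varepsilon>0$ there is a constant $k$ such that Problem 1, with $P$ uniform on $k$ letters, has no algorithm with worst-case time $O(n^{2-\varepsilon})$.*

PROOF. Suppose that for some $\varepsilon\in(0,1)$ every $k$ has such an algorithm. Choose an integer $m$ with $\gamma=1/(m-1)\in(0,\varepsilon/6]$, and fix any $c$.

Lemma 8 in the appendix reduces OV to at most $N^\gamma$ instances of the following question: do two lists of $N$ integer vectors contain a pair with positive dot product? The dimension is constant, and the entries have absolute value at most $\beta=\lceil N^\gamma\rceil$. Repeat vectors until each list has $\beta^{m-1}=O(N)$ members, and pad the dimension to at least $m+3$.

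Lemma 9 turns each instance into a string of length $O(N^{1+\gamma})$ over a constant alphabet. The total time is $O(N^{\gamma+(1+\gamma)(2-\varepsilon)})=O(N^{2-\varepsilon/2})$. This exponent does not depend on $c$, which contradicts OVH. □

## 7. CONCLUSIONS AND FUTURE WORK

Over a fixed alphabet, the MSS of a noisy string can be found in time proportional to the time needed to read the string. Without noise, the worst-case exponent tends to 2 as the alphabet grows, unless OVH fails.

Our results are asymptotic. We have not optimized the constants or run experiments. We have also not treated the top-$t$, threshold and minimum-length problems of [13]. Lemma 2 does not apply to them directly, because it uses the target value as a bound for all shorter substrings. The worst-case complexity for small alphabets, such as $k=4$, is another question that we leave open.

## APPENDIX

The appendix is used only for Theorem 3, and its auxiliary notation is local. We rely on the following result.

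**FACT ([14, Lemma 3.1]).** *There are absolute constants $K_0,\ell_0,w_0$ with the following property. Let $g\ge1$ and $\ell\ge\ell_0$ be integers, and put $R=\lceil\ell^{K_0g\sqrt\ell}\rceil$. There are maps $f,f':\{0,1\}^g\to\{0,\dots,R-1\}^{w_0}$ and a set $V\subseteq\{0,\dots,R\}$ such that, for all $x,y\in(\{0,1\}^g)^\ell$, the sum $\sum_{i=1}^\ell f(x_i)\cdot f'(y_i)$ is at most $R$, and lies in $V$ exactly when $x\cdot y=0$.*

The next lemma puts the known reductions [6, 14, 16] in the form that we need. We include the proof to track the size of the entries.

**LEMMA 8.** *Fix $c,\gamma>0$. For large $N$, OV in dimension $c\log N$ reduces in time $N^{1+\gamma+o(1)}$ to at most $N^\gamma$ instances of the positive dot product question. Each has $N$ vectors per list, constant dimension, and entries of absolute value at most $N^\gamma$.*

PROOF. Take a large constant $\ell$ and $g=\lfloor\frac12\log_2\log_2N\rfloor$, so that $\log^2N\le R\le(\log N)^{O(1)}$. There are $R^{2w_02^g}=N^{o(1)}$ candidates for $(f,f')$. Exhaustive search therefore finds valid maps and a set $V$ in time $N^{o(1)}$.

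Cut each vector into $t=\lceil c\log N/(g\ell)\rceil$ chunks of $g\ell$ bits, padding with zeros. Assign to the chunks distinct primes from $(R,R^2]$. Their product satisfies $\Pi\le R^{2t}=N^{O(c\log\ell/\sqrt\ell)+o(1)}$. By the Chinese remainder theorem, encode $x$ as an integer vector $\hat x\in[0,\Pi)^{w_0\ell}$ that reduces, modulo each prime, to the blockwise image under $f$ of the corresponding chunk. Encode $y$ likewise with $f'$. Then $x\cdot y=0$ exactly when all $t$ residues of $\hat x\cdot\hat y$ lie in $V$.

Create one instance for each integer $v\in[0,w_0\ell\Pi^2]$ whose residues all lie in $V$. With $x'=(\hat x,v)$ and $y'=(\hat y,-1)$, its vectors are $(1,x'\otimes x')$ and $(1,-y'\otimes y')$. Their dot product is $1-(\hat x\cdot\hat y-v)^2$, which is positive exactly when $\hat x\cdot\hat y=v$. The entries and the number of instances are $O(\Pi^4)$. This is at most $N^\gamma$ if $\ell$ is large enough. □

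**LEMMA 9.** *Let $m\ge2$, $d\ge m+3$ and $\beta\ge51200d$ be integers, and put $N=\beta^{m-1}$. Let $x_i,y_i\in\{-\beta,\dots,\beta\}^d$ be given for $N<i\le2N$. In time $O(d\beta N+\beta^4)$ one can build a number $M$ and a string of length $O(d\beta N)$ over $k=128d$ letters such that, for uniform $P$, $X^2_{\max}>M$ exactly when some $x_i\cdot y_j>0$.*

PROOF. Put $D=16\beta$, $T=16dD=2k\beta$, $A=400NT$ and $M=(k-2)A$. Write $|Y|=\sum_aY_a$, and define

$$\Phi(Y)=k\sum_aY_a^2-|Y|^2=\big\|Y-|Y|P\big\|^2,\qquad Q(Y)=\Phi(Y)-M|Y|.$$

A substring has $X^2>M$ exactly when its count vector has $Q>0$. Also, $\sqrt\Phi$ is a seminorm, and $\sqrt{\Phi(Y)}\le\sqrt k\sum_a|Y_a|$.

The string consists of a left part, a middle and a right part. The middle is the word $12$ repeated $A$ times, with count vector $C=A(e_1+e_2)$. Expansion gives

$$Q(C+U+V)=\Psi(U)+\Psi(V)+2\big(k\,U\cdot V-|U||V|\big),\tag{6}$$

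where $\Psi(U)=2kA(U_1+U_2)-(k+2)A|U|+\Phi(U)$. We arrange that $\Psi$ vanishes at designated endpoints and that the last term of (6) records $x_i\cdot y_j$.

*Tuning vectors.* Let $G=(\beta^m,\beta^{m-1},\dots,\beta^2,0,\dots,0)\in\mathbb Z^d$. For every integer $0\le v\le4\beta^{m+1}$ there is a vector $w(v)\in G+\{0,\dots,2\beta\}^d$ with $w(v)\cdot w(v)=G\cdot G+v$.

To find it, process the exponents $e=m,\dots,2$. If the amount still to be added is $v'\le4\beta^{e+1}$, replace the entry $\beta^e$ by $\lfloor\sqrt{\beta^{2e}+v'}\rfloor\le\beta^e+2\beta$. The amount left is at most $2(\beta^e+2\beta)\le4\beta^e$. The final amount is at most $4\beta^2$. Write it as a sum of four squares, using a table built in time $O(\beta^4)$, and place their roots in four zero entries. Our parameters satisfy $2A\le4\beta^{m+1}$.

*Count vectors.* Besides the letters 1 and 2, reserve $2d$ shared letters. For each side, reserve $2d$ tuning letters and one filler letter. For $0\le u\le3iT/4$, let $U(i,u,v)$ have the following counts:

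- $u$ for letter 1, and $3iT/4-u$ for the left filler;
- $iD\pm x_{i,t}$, for $1\le t\le d$, for the shared letters;
- $iD\pm w_t(v)$, for $1\le t\le d$, for the left tuning letters.

These counts are nonnegative and sum to $iT$. Put $\psi(u)=\Psi(U(i,u,0))$. It is divisible by $2k$, because $2k$ divides $T$ and $\sum_aU_a^2\equiv|U|\pmod2$. From $0\le\Phi\le k(iT)^2$ we get $\psi(0)<0<\psi(3iT/4)$. Moreover, $\psi(u+1)-\psi(u)\le3kA$.

By binary search, find $u_i$ with $\psi(u_i)\le0<\psi(u_i+1)$. Put $v_i=-\psi(u_i)/(2k)\le2A$ and $U^i=U(i,u_i,v_i)$. Tuning adds $2kv_i$ to $\Psi$, so $\Psi(U^i)=0$. This equation also forces $u_i>0$.

Define $V^j$ in the same way from $y_j$, using letter 2, the shared letters, and the right filler and tuning letters. Then $U^i\cdot V^j=2dD^2ij+2x_i\cdot y_j$. Since $2dkD^2=T^2$, equation (6) becomes

$$Q(C+U^i+V^j)=4k\;x_i\cdot y_j.\tag{7}$$

*The string.* We check that $U^{i+1}-U^i$ is nonnegative. Its shared and tuning entries are at least $D-2\beta>0$ and sum to $T/4$. Its other two entries are $\delta=u_{i+1}-u_i$ and $3T/4-\delta$. The seminorm bound gives $|\Phi(U^{i+1})-\Phi(U^i)|\le4kNT(T+2|\delta|)$. Since $\Psi$ vanishes on both vectors,

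$$\big|\delta-(\tfrac12+\tfrac1k)T\big|\le(T+2|\delta|)/200.$$

Hence $T/4\le\delta\le2T/3$, as required.

Put $U^N=0$. Reading outward from the middle, the left part consists of gadgets with count vectors $U^i-U^{i-1}$, for $i=N+1,\dots,2N$. Each gadget has all its 1s at its outer end. Build the right part symmetrically, with 2s. The two parts have total length $4NT=A/100$. By (7), a positive dot product gives $X^2_{\max}>M$.

*The converse.* Suppose that an MSS has $X^2>M$. A substring of length $l$ has $X^2\le(k-1)l$, so the MSS has length at least $0.99A$. All but at most $A/100$ of its letters lie in the middle. Its frequency vector $\pi$ therefore has $\pi_1,\pi_2\in[0.49,0.51]$, all other entries at most $0.02$, and $\pi\cdot\pi\in[0.48,0.51]$.

Use (1) with the vector $\pi-P$. It shows that $X^2(i,j)\ge H_{\pi-P}(j)-H_{\pi-P}(i)$ for every pair, with equality at the MSS. A letter $a$ contributes $k(2\pi_a-\pi\cdot\pi)-1$ to the right side. This is positive for $a\in\{1,2\}$ and negative otherwise.

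By maximality, the MSS begins and ends with letters from $\{1,2\}$ and cannot be extended by such a letter. It thus contains the whole middle, and on each side it stops either at the end of the middle or at the outer end of a gadget. Its count vector is $C+U+V$, where $U$ is zero or some $U^i$, and $V$ is zero or some $V^j$. If either is zero, (6) gives $Q=0$, a contradiction. So (7) applies and gives $x_i\cdot y_j>0$. □
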